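\documentclass[10pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{counterexample}{Counterexample}

\newcommand{\add}{\mathsf{add}}
\newcommand{\sort}{\mathsf{sort}}
\newcommand{\lift}{\mathsf{lift}}
\newcommand{\pick}{\mathsf{choose}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\Tick}{\mathrm{Tick}}
\newcommand{\Carry}{\mathrm{Carry}}
\newcommand{\Push}{\mathrm{Push}}
\newcommand{\Borrow}{\mathrm{Borrow}}
\newcommand{\All}{\textup{\textsc{All}}}
\newcommand{\Some}{\textup{\textsc{Some}}}
\newcommand{\Lazy}{\textup{\textsc{Lazy}}}

\begin{document}

\title{Tie-Breaking in global-EDF: Tight Feasibility Intervals and Complexity for Periodic Tasks on Identical Multiprocessors}
\author{Claude}
\date{Autonomous unpublished manuscript}
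\maketitle

\begin{abstract}
The known feasibility interval for global-EDF scheduling of periodic constrained-deadline tasks spans a number of hyperperiods that is linear in the total execution time. It assumes that equal deadlines are ordered in the same way in every hyperperiod. We drop this assumption and ask whether all deadlines are met under \emph{every} job-level ordering of the ties, under \emph{some} such ordering, and under the \emph{lazy} rule, which never preempts on a tie (with execution times fixed at their worst case). Suppose that parameters are integers and that the total execution time and the relative deadlines are at most $\Delta$. For each question and each fixed number $m\ge2$ of identical processors, we prove that $\Theta(\Delta^m)$ hyperperiods are sufficient and, in the worst case, necessary. When $m$ is part of the input, all three questions are PSPACE-complete, even if the tasks share one period and all numbers are written in unary.
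\end{abstract}

\section{Introduction}

A periodic real-time system runs forever, so validating it by simulation requires a \emph{feasibility interval}: a finite stretch of time whose deadlines decide the fate of all the others. The length of this interval depends on the scheduler. The Earliest Deadline First (EDF) scheduler is usually specified with the words ``ties are broken arbitrarily''. On one processor (CPU) these words are harmless, because EDF is optimal however ties are broken. On several CPUs, global-EDF is a family of schedulers, and its members may disagree about whether a deadline is met.

The exact analyses of global-EDF for periodic tasks single out the \emph{request-dependent} members of this family, which repeat the same priority order in every hyperperiod. This leaves out a designer who does not know how the kernel breaks ties. It also leaves out a kernel that saves a context switch by letting a running job keep its CPU on a tie. We ask how long a feasibility interval has to be in these situations.

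\paragraph{Related work.} Let $P$ be the hyperperiod, $O_{\max}$ the largest offset and $C_\tau$ the sum of the execution times. Cucu and Goossens~\cite{CG} proved that a valid request-dependent global-EDF schedule eventually has period $P$. Goossens and Meumeu Yomsi~\cite{GM} showed that this happens by time $O_{\max}+(C_\tau+1)P$ and obtained an exact test, which was developed further in~\cite{NMG}. The argument of~\cite{GM} is that no task is ever further ahead than it was one hyperperiod earlier. Its authors note that request-dependence is needed to guarantee periodicity, and do not study what happens without it.

For deterministic schedulers that see only the remaining work and the task clocks, Grolleau, Goossens and Cucu-Grosjean~\cite{GGC} bound the simulation interval by counting states. Their number of hyperperiods is in general exponential in the number of tasks, even on two CPUs. As for complexity, the classical hardness result of Leung and Merrill~\cite{LM} relies on an exponentially long hyperperiod. The PSPACE-completeness result of Geeraerts, Goossens and Lindstr\"om~\cite{GGL} concerns sporadic tasks and a scheduler supplied with the input.

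\paragraph{This research.} We study three questions about constrained-deadline tasks with integer parameters on $m$ identical CPUs. Is every job-level tie-breaker safe? Is some job-level tie-breaker safe? Is the lazy rule safe when jobs take their worst-case execution times? With $D_{\max}$ the largest relative deadline, we prove the following.
\begin{itemize}
\item All three questions are decided by the deadlines up to $O_{\max}+\bigl(D_{\max}(C_\tau+1)^{m-1}+1\bigr)P$ (Theorem~\ref{thm:test}). For fixed $m$, the number of hyperperiods is a polynomial of degree $m$, whatever the number of tasks.
\item The degree $m$ is optimal for each question and every $m\ge2$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). For the first question this holds even for systems that every request-dependent tie-breaker schedules correctly. The period of a valid lazy schedule can be of the same order.
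\item With $m$ part of the input, all three questions are PSPACE-complete, even for a common period and unary parameters (Theorem~\ref{thm:pspace}). On such inputs the test of~\cite{GM} for a given request-dependent tie-breaker takes polynomial time.
\end{itemize}
The upper bound uses an instant at which at most $m-1$ unfinished jobs have been started. This is close in spirit to Baruah's bound of $m-1$ on the number of carry-in jobs~\cite{Bar}. The lower bounds use the $m$ CPUs as the $m$ registers of a machine whose branches are deadline ties. The starting point for that construction is the Kiefer--Wolfowitz description of a multi-server queue by sorting and adding~\cite{KW}.

\paragraph{Paper organization.} Sections~\ref{sec:model} and~\ref{sec:def} give the model, the three questions and two small counterexamples. Section~\ref{sec:test} proves the feasibility interval. Section~\ref{sec:prog} translates register programs into task systems. Sections~\ref{sec:lower} and~\ref{sec:pspace} apply this translation to tightness and complexity, and Section~\ref{sec:concl} concludes.

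\section{System model}\label{sec:model}

All parameters are integers. \emph{Slot} $t$ is the interval $[t,t+1)$.

\subsection{Task specifications}

A system $\tau$ consists of $n$ independent tasks $\tau_i=(O_i,C_i,D_i,T_i)$ with $O_i\ge0$, $C_i\ge1$ and $1\le D_i\le T_i$. Task $\tau_i$ releases a job at each time $O_i+kT_i$, $k\ge0$. The job has worst-case execution time (WCET) $C_i$, and its deadline comes $D_i$ units after its release. Deadlines are \emph{implicit} if $D_i=T_i$ for all $i$. We write
\[
P=\operatorname{lcm}(T_1,\dots,T_n),\qquad O_{\max}=\max_i O_i,\qquad D_{\max}=\max_i D_i,\qquad C_\tau=\sum_i C_i .
\]
The \emph{utilization} is $\sum_i C_i/T_i$. Unless stated otherwise, every job executes for exactly its WCET. A job is \emph{unfinished} at time $t$ if it has not completed by $t$, whether or not it has been released. It is \emph{active} in slot $t$ if it is unfinished at $t$ and released by $t$.

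\subsection{Scheduler specifications}

There are $m$ identical CPUs. Preemptions and migrations are free, and a job uses at most one CPU at a time. In each slot the scheduler ranks the active jobs and runs the first $m$, or all of them if there are fewer. Only the first deadline miss will matter; for definiteness, a late job stays active until it completes.

\begin{definition}[EDF order]
An \emph{EDF order} is a linear order on all jobs in which a job with a smaller deadline always comes first. Its schedule ranks the active jobs by this order in every slot. The order is \emph{request-dependent} if translating two jobs by $P$ preserves their relative position.
\end{definition}

EDF orders are thus exactly the fixed-job-priority implementations of global-EDF.

\begin{definition}[Lazy schedule]
The \emph{lazy schedule} ranks the active jobs by deadline. Among equal deadlines, the jobs that ran in the previous slot come first. Remaining ties go to the smaller task index.
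\end{definition}

\section{Definitions and properties}\label{sec:def}

\begin{definition}[Validity and period]
A schedule, or the EDF order that produces it, is \emph{valid up to $H$} if it meets every deadline $d\le H$. It is \emph{valid} if it meets every deadline. A positive multiple $Q$ of $P$ is a \emph{period} of a schedule from time $t$ if the schedule from $t+Q$ on is the translate of the schedule from $t$ on.
\end{definition}

\begin{definition}[The three questions]
Given $\tau$ and $m$, \All{} asks whether every EDF order is valid, \Some{} asks whether some EDF order is valid, and \Lazy{} asks whether the lazy schedule is valid. The interval $[0,H]$ is a \emph{feasibility interval} for one of these questions if replacing ``valid'' by ``valid up to $H$'' does not change the answer.
\end{definition}

\begin{lemma}[Ha and Liu~\cite{HL}]\label{lem:pred}
Consider independent preemptive jobs with fixed release times, scheduled globally on identical CPUs by a fixed priority order. Shortening execution times delays no completion.
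\end{lemma}

So a valid EDF order stays valid when jobs finish early. The next two examples show that our questions are not answered by the request-dependent theory.

\begin{counterexample}[Request-dependent orders are not the worst case]\label{ex:switch}
Let $m=2$ and
\[
\tau_1=(0,1,4,4),\quad \tau_2=(0,2,4,4),\quad \tau_3=(0,3,4,4),\quad \tau_4=(1,2,4,4).
\]
A request-dependent order is a permutation of $\tau_1,\tau_2,\tau_3$. If $\tau_3$ is last, the first four jobs complete by time $4$ and the schedule repeats. Under each of the other four permutations, $\tau_4$ runs in $[3,5)$, $[7,9)$, and so on, and again all deadlines are met.

Now use one of these four permutations until time $4k$, where $k\ge1$, and then switch to $\tau_2,\tau_1,\tau_3$. One CPU runs $\tau_2$ in $[4k,4k+2)$, while the other runs $\tau_4$ and then $\tau_1$. Hence $\tau_3$ starts at $4k+2$ and misses its deadline $4k+4$.
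\end{counterexample}

Since $k$ is arbitrary, no interval computed from $\tau$ and $m$ can certify an individual EDF order. This is why \All{} and \Some{} quantify over orders.

\begin{counterexample}[The lazy rule is not predictable]
Let $m=2$ and
\[
\tau_1=(0,2,2,5),\quad \tau_2=(0,3,3,5),\quad \tau_3=(2,3,3,5),\quad \tau_4=(0,2,5,5).
\]
The lazy schedule runs $\tau_3$ in $[2,5)$ and $\tau_4$ in $[3,5)$, and is valid. If the first job of $\tau_1$ takes only one unit, then $\tau_4$ starts at time $1$ and keeps its CPU until time $3$, so $\tau_3$ misses its deadline.
\end{counterexample}

Our statements about \Lazy{} therefore concern the schedule in which every job takes its WCET.

\section{Exact schedulability tests}\label{sec:test}

At a fixed instant, many jobs may be partly executed. We instead look at each hyperperiod at an instant that depends on the schedule, chosen so that little of the past matters.

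For $k\ge1$ let $H_k=O_{\max}+kP$. A job is \emph{$k$-early} if its deadline is at most $H_k$, and \emph{$k$-late} otherwise. Let $\mathcal S$ be the schedule of an EDF order or the lazy schedule, and suppose that it is valid up to $H_k$. Its $k$th \emph{cut} $t_k$ is the smaller of $H_k$ and the first slot in which a $k$-late job runs. Every $k$-late job is released after $H_k-D_{\max}$, so
\begin{equation}\label{eq:cut}
O_{\max}\le H_k-D_{\max}<t_k\le H_k .
\end{equation}
Call the $k$-early jobs that are active in slot $t_k$ the \emph{survivors}. The \emph{signature} of the cut consists of the number $H_k-t_k$ and the list of pairs (task index, remaining work) of the survivors. The list follows the EDF order, or the task indices in the lazy case. Put
\[
\Lambda=D_{\max}\,(C_\tau+1)^{m-1}.
\]

\begin{lemma}\label{lem:sig}
There are at most $\Lambda$ signatures. If cuts $k$ and $k'$ have the same signature, then translation by $(k'-k)P$ maps the jobs unfinished at $t_k$ bijectively to those unfinished at $t_{k'}$, and preserves remaining work.
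\end{lemma}

\begin{proof}
If $t_k=H_k$, there is no survivor, because $\mathcal S$ is valid up to $H_k$. Otherwise a $k$-late job runs in slot $t_k$, and so does every survivor. In both cases there are at most $m-1$ survivors. Each pair in the list has $C_\tau$ possible values, so there are at most $\sum_{j=0}^{m-1}C_\tau^{\,j}\le(C_\tau+1)^{m-1}$ lists. By~\eqref{eq:cut}, $H_k-t_k$ has at most $D_{\max}$ values.

A survivor meets its deadline, so it is the last job of its task released by $t_k$. Equal signatures therefore make the survivors correspond under the translation. The other jobs unfinished at $t_k$ are the $k$-late jobs and the $k$-early jobs released after $t_k$. None of these has run. All are released after $O_{\max}$, where the release pattern has period $P$, so they correspond as well.
\end{proof}

\begin{lemma}[Splicing]\label{lem:splice}
Let $\mathcal S$ be the schedule of an EDF order $\prec$, valid up to $\max(H_k,H_{k'})$. Suppose that cuts $k$ and $k'$ have the same signature, where either index may be the larger. Then there is an EDF order whose schedule equals $\mathcal S$ before $t_k$ and, from $t_k$ on, is the translate of $\mathcal S$ from $t_{k'}$ on.
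\end{lemma}

\begin{proof}
Let $A$ be the set of $k$-early jobs released by $t_k$, ordered by $\prec$. Let $A'$ be the set of jobs unfinished at $t_k$, ordered as their translates by $(k'-k)P$ are ordered by $\prec$. Every job lies in $A\cup A'$. The intersection is the set of survivors, on which the two orders agree because the signatures are equal. Two finite linear orders that agree on their intersection have a common linear extension. Applying this to the jobs of each deadline gives an EDF order $\prec'$ extending both.

In a slot $t<t_k$ of $\mathcal S$, either no $k$-late job is active or at least $m$ $k$-early jobs are. The selection in that slot thus depends only on the order on $A$. By induction on $t$, the schedule of $\prec'$ equals $\mathcal S$ before $t_k$. From then on only the jobs of $A'$ matter, and Lemma~\ref{lem:sig} gives the claim.
\end{proof}

\begin{theorem}[Exact schedulability tests]\label{thm:test}
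Let $\tau$ be a periodic constrained-deadline system on $m$ identical CPUs, and let
\[
H=O_{\max}+\bigl(D_{\max}(C_\tau+1)^{m-1}+1\bigr)P .
\]
Then $[0,H]$ is a feasibility interval for \All{}, for \Some{} and for \Lazy{}. Moreover, a valid lazy schedule has a period of at most $\Lambda P$ from time $H$.
\end{theorem}

\begin{proof}
We have $H=H_{\Lambda+1}$. By Lemma~\ref{lem:sig}, a schedule valid up to $H$ has two cuts $k<k'\le\Lambda+1$ with the same signature. Write $Q=(k'-k)P$.

\All{}. Suppose that some EDF order is invalid. Let $d$ be the smallest deadline missed by any EDF order, and take an order that misses it. If $d>H$, this order has two cuts as above, and the job that misses $d$ is unfinished at $t_{k'}$. Lemma~\ref{lem:splice} then gives an order that misses the deadline $d-Q$, a contradiction. Hence $d\le H$.

\Some{}. Let an order be valid up to $d\ge H$. Lemma~\ref{lem:splice}, with the roles of $k$ and $k'$ exchanged, gives an order valid up to $d+Q$. So there are orders valid up to arbitrarily large times. Validity up to $d$ depends only on the order of the finitely many jobs with deadline at most $d$. By K\"onig's lemma, some order is valid.

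\Lazy{}. Let the lazy schedule be valid up to $H$. In slot $t_k$ all survivors run, and no other active job has run before. The decision in that slot is therefore independent of the previous slot. The same holds at $t_{k'}$. By Lemma~\ref{lem:sig}, the schedule has period $Q\le\Lambda P$ from $t_k$. A missed deadline $d>H$ would give a missed deadline $d-Q$, so there is no first miss.
\end{proof}

\section{Task systems as register programs}\label{sec:prog}

Let $m\ge2$. A \emph{program} acts on integer registers $x=(x_1,\dots,x_m)$, initially zero. It is a finite sequence of the following instructions, where $i\ne j$, $a\in\mathbb Z^m$ and $K\in\mathbb Z$.

\begin{center}
\begin{tabular}{ll}
$\add(a)$ & $x\gets x+a$\\
$\sort(i,j)$ & $(x_i,x_j)\gets(\min(x_i,x_j),\max(x_i,x_j))$\\
$\lift(i)$ & if $x_i<0$ then $x_i\gets0$\\
$\lift(i,j)$ & if $x_i<0$ then $(x_i,x_j)\gets(0,x_j+x_i)$\\
$\pick(i,j,K)$ & either do nothing, or \emph{fire}: $(x_i,x_j)\gets(x_i-K,x_j+K)$\\
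$\test(i,j,K)$ & fire in the same way if and only if $x_i<0$
\end{tabular}
\end{center}

A \emph{choice program} contains no $\test$, and a \emph{test program} contains no $\pick$. A \emph{run} executes the sequence repeatedly, and each repetition is a \emph{pass}. The program comes with thresholds $\theta_1,\dots,\theta_m\ge0$. If $x_h>\theta_h$ for some $h$ at the end of a pass, the run raises an \emph{alarm} and stops.

A program is \emph{$B$-bounded}, for an integer $B\ge1$, if its constants and thresholds have absolute value at most $B$ and if, in every run, the registers stay in $[-B,B]$ and are non-negative whenever a pass begins. We write $e_i$ for the $i$th unit vector.

\begin{lemma}\label{lem:compile}
Let $\Pi$ be a $B$-bounded choice program or test program with $m$ registers and $|\Pi|$ instructions. One can construct in polynomial time a constrained-deadline system for $m$ CPUs, with $O(m|\Pi|)$ tasks, a common period $P=O(mB|\Pi|)$ and $O_{\max}<P$, such that:
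\begin{enumerate}
\item For a choice program, every EDF order determines a run and every run arises in this way. Request-dependent orders make the same choices in every pass. For a test program, the lazy schedule corresponds to the unique run.
\item If the run raises no alarm, the schedule is valid. If it raises an alarm in pass $k$, the schedule is valid up to $kP$ but is not valid.
\item The remaining work at time $kP$ determines the registers after pass $k$. In a test program, these registers determine the schedule of the jobs released from $kP$ on, up to translation.
\item $C_\tau-mP$ is the sum of all entries of all $\add$ instructions of $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each instruction becomes a \emph{round} of $m$ long jobs. A register is stored as the deviation of a completion time from its nominal value.

\emph{Construction.} Insert $\add(0)$ after each $\pick$ or $\test$, and then at both ends of the program. Number the instructions $0,\dots,R-1$ and put
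\[
G=4B,\qquad Z=(m+1)G,\qquad L=4Z,\qquad P=RL .
\]
For instruction $q$, rank the registers from $1$ to $m$: first its operands, $i$ before $j$, and then the others by index. An $\add$ has no operands. Let $p^q_h$ be $G$ times the rank of $h$. There are two exceptions. For $\sort(i,j)$, put $p^q_i=p^q_j=G$. The $\add(0)$ inserted after $\pick(i,j,K)$ or $\test(i,j,K)$ keeps the ranks of that instruction and has $p^q=p^{q-1}+Ke_i$. Superscripts are read modulo $R$. For $x\in[-B,B]^m$ we have
\begin{equation}\label{eq:lanes}
2B\le p^q_h+x_h\le Z ,
\end{equation}
and these numbers increase strictly with the rank, except between the two operands of a $\sort$.

For each $q$ and $h$, create a task of period $P$ and WCET
\[
c_h=L+p^{q+1}_h-p^q_h+a_h\ \ge\ 3Z,
\]
where $a=0$ unless instruction $q$ is $\add(a)$. Its first job $J_h$ is released at $qL$ and has deadline $(q+1)L+Z+\operatorname{rank}(h)$, with the following changes.
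\begin{itemize}
\item If $q=0$, then $J_h$ is released at $hG$.
\item For $\lift(i)$, all $m$ jobs are released at $qL+G$.
\item For $\lift(i,j)$ and $\test(i,j,K)$, job $J_i$ is released at $qL+G$.
\item For $\pick(i,j,K)$ and $\test(i,j,K)$, job $J_j$ receives the deadline of $J_i$, and $J_i$ has the smaller task index.
\item If $q=R-1$, the deadline of $J_h$ is $P+hG+\theta_h$.
\end{itemize}
Releases lie in $[qL,qL+Z]$ and deadlines lie in $[(q+1)L,(q+1)L+2Z]$. So relative deadlines are at most $P$, and $O_{\max}<P$. Deadlines increase from round to round, and with the rank inside a round. The only ties are the pairs $J_i,J_j$ of a $\pick$ or a $\test$. Claim~4 follows by summing the WCETs, since the terms $p^q_h$ cancel.

\emph{Invariant.} Number the rounds $r=0,1,2,\dots$ across passes. We show by induction, for as long as the run lasts, that:
\begin{quote}
The jobs of round $r$ run without interruption from $rL+Z$ until they complete. Their completion times are, in some order, $(r+1)L+p^{r+1}_h+x'_h$ for $h=1,\dots,m$, where $x'$ is the content of the registers after the instruction.
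\end{quote}
Later rounds have later deadlines and do not affect round $r$. Let $x$ be the content before the instruction, and put
\[
f_h=rL+p^r_h+x_h .
\]
If $r=0$, then $x=0$ and $J_h$ runs from its release time $f_h$, which gives the invariant. Let $r\ge1$. By induction and~\eqref{eq:lanes}, rounds before $r-1$ are complete by $rL$. Round $r-1$ holds all CPUs at that time and frees them at the times $f_1,\dots,f_m$. By $rL+Z$ all CPUs have been freed and all jobs of round $r$ have been released, and none of these jobs has completed. This gives the first part of the invariant. For the second part, note that if $J_h$ runs without interruption from $f_h+\delta$, it completes at $(r+1)L+p^{r+1}_h+(x_h+a_h+\delta)$. We go through the instructions.
\begin{itemize}
\item $\add(a)$. The CPUs become free in rank order, so each $J_h$ runs from $f_h$. In the first round of a pass, $J_h$ is released by $f_h$ because $x_h\ge0$. In all the cases below, $J_h$ likewise runs from $f_h$ whenever $h$ is not an operand.
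\item $\sort(i,j)$. Job $J_i$ runs from $\min(f_i,f_j)$ and $J_j$ runs from $\max(f_i,f_j)$. Since $p^r_i=p^r_j$, the two values are sorted.
\item $\lift(i)$. Job $J_i$ runs from $rL+G+\max(x_i,0)$.
\item $\lift(i,j)$. If $x_i\ge0$, the round behaves like $\add(0)$. Otherwise $J_j$ starts at $f_i$ and runs for $-x_i$ units. Job $J_i$ preempts it at $rL+G$, and it resumes at $f_j$. The new values are $0$ and $x_j+x_i$.
\item $\pick(i,j,K)$. Here $c_i=L+K$ and $c_j=L$. If $J_i$ precedes $J_j$, the round behaves like $\add(0)$. Otherwise $J_j$ runs from $f_i$ and $J_i$ runs from $f_j$. They complete at
\[
f_i+L=(r+1)L+p^{r+1}_i+(x_i-K)\quad\text{and}\quad f_j+L+K=(r+1)L+p^{r+1}_j+(x_j+K),
\]
so the instruction fires.
\item $\test(i,j,K)$, in the lazy schedule. If $x_i\ge0$, both tied jobs are released by $f_i$, neither has run, and $J_i$ wins by its index. If $x_i<0$, then $J_j$ starts before $J_i$ is released and keeps its CPU, so $J_i$ runs from $f_j$. These are the two outcomes of the previous case.
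\end{itemize}
This proves the invariant.

\emph{Conclusion.} An EDF order is an independent choice of order for each tied pair, which gives Claim~1. By~\eqref{eq:lanes}, every deadline outside the last round of a pass is met. In the last round of pass $k$, job $J_h$ completes at $kP+hG+x_h$ and has deadline $kP+hG+\theta_h$. This gives Claim~2. At time $kP$ these are the only active jobs, and $J_h$ has $hG+x_h$ units left. This gives Claim~3.
\end{proof}

With one more CPU, some programs can be realized with implicit deadlines.

\begin{lemma}\label{lem:implicit}
Let $\Pi$ be a $B$-bounded choice program with no instruction $\lift(i,j)$, where $B\ge m$ and $\theta_h=B$ for $h<m$. One can construct in polynomial time an implicit-deadline system for $m+1$ CPUs, with a common period $P=O(mB|\Pi|)$ and $O_{\max}<2P$, with the following property. Every EDF order determines a run, every run arises in this way, and the order is valid if and only if its run raises no alarm.
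\end{lemma}

\begin{proof}
Start from the system of Lemma~\ref{lem:compile}. For $q\ge1$, delay the release of each job by its rank minus one, except that the two tied jobs of a $\pick$ are still released together. Since $m\le B$, the case analysis above shows that no release moves past the start of its job. The releases are now ordered exactly as the deadlines are, ties included. We may therefore set every relative deadline to $P$ without changing the EDF orders. Their schedules on $m$ CPUs are also unchanged for as long as the run lasts, and each of these jobs completes within $L+Z\le P$ units of its release.

Add $P$ to every offset. Then add one CPU and the task $(w,P,P,P)$, where $w=(R-1)L+mG+\theta_m<P$. No other job is released at a time $w+kP$. So the job of the new task released at that time has lower priority than the jobs already active, and higher priority than all jobs released later.

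For $k=0$ no other job is active. For $k\ge1$, suppose that the new task has run continuously so far. Then the other tasks have seen exactly $m$ CPUs. Their jobs active in slot $w+kP$ are the $m$ jobs of the last round of pass $k$, together with one job of the preceding round if and only if $x_m>\theta_m$. Without an alarm, the new job therefore runs for $P$ consecutive slots and meets its deadline. With an alarm it cannot start at once, and it misses its deadline.
\end{proof}

\section{Tightness of the feasibility interval}\label{sec:lower}

Fix $m\ge2$ and $N\ge\max(m,3)$. In this section every threshold is $N-1$, and $s_i=x_1+\dots+x_i$. A lift of register $i$ \emph{at level $c$} means $\add(-ce_i)$, then the lift, then $\add(ce_i)$. It raises $x_i$ to $c$ instead of $0$. We measure progress by
\[
\Phi=\sum_{i=1}^m\binom{s_i}{i}.
\]
Two facts about $\Phi$ will be used, for non-negative registers.
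\begin{enumerate}
\item[(F1)] An alarm requires $s_m\ge N$, and hence $\Phi\ge\binom Nm$.
\item[(F2)] Let $i\ge2$ and $s_{i-1}=s_i$. Setting $s_1,\dots,s_{i-1}$ to zero and raising $s_i$ by one does not increase $\Phi$. Indeed, $\binom{s_i+1}{i}-\binom{s_i}{i}=\binom{s_{i-1}}{i-1}$.
\end{enumerate}

\begin{lemma}[An alarm that is slow to reach]\label{lem:slow}
There is a $4N$-bounded choice program with $O(m^2)$ instructions such that some run raises an alarm, no run does so before pass $\binom Nm$, and no run that makes the same choices in every pass does so at all. There is also a $4N$-bounded test program with $O(m^2)$ instructions that raises an alarm, but not before pass $\binom Nm$.
\end{lemma}

\begin{proof}
The program is $\Tick;\Carry_2;\dots;\Carry_m$. Between these blocks we maintain $x\ge0$ and $s_m\le N$.

The block $\Tick$ is $\add(e_1-e_2);\lift(2,1)$. It raises $s_1$ by one if $x_2>0$, and does nothing otherwise. The block $\Carry_i$ has five steps:
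\begin{enumerate}
\item $\pick(i,i-1,3N)$;
\item $\lift(i,i+1)$ at level $1-3N$, or $\lift(m)$ at that level if $i=m$;
\item $\add(Ne_i)$; $\sort(i-1,i)$; $\add(-Ne_i)$;
\item $\lift(j,j-1)$ for $j=i-1$ down to $2$, and then $\lift(1,i)$;
\item $\lift(i+1,i)$, if $i<m$.
\end{enumerate}
If step~1 does not fire, the block changes nothing. For step~3 this holds because $x_{i-1}\le N\le x_i+N$.

Suppose that step~1 fires, and let $y$ be the content on entry. Let $\varepsilon=1$ if $y_i=0$, and $\varepsilon=0$ otherwise. Step~2 adds $\varepsilon$ to $x_i$, taking it from $x_{i+1}$ if $i<m$. After step~3,
\[
x_{i-1}=y_i+\varepsilon-2N,\qquad x_i=y_{i-1}+2N .
\]
Every sum $x_j+\dots+x_{i-1}$ is now negative. Step~4 therefore clears $x_1,\dots,x_{i-1}$ and leaves $x_i=y_1+\dots+y_i+\varepsilon$. Step~5 returns the borrowed unit if $y_{i+1}=0$. In summary:
\begin{quote}
A fired $\Carry_i$ sets $s_1,\dots,s_{i-1}$ to zero. It raises $s_i$ by one if $y_i=0$ and either $i=m$ or $y_{i+1}>0$. It changes no other prefix sum.
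\end{quote}
Only the last block $\Carry_m$ can raise $s_m$, and it then leaves $x_m=s_m$. So the alarm occurs exactly when $s_m$ reaches $N$. This proves the invariant. All intermediate values lie in $[-4N,4N]$.

\emph{No early alarm.} A $\Tick$ raises $\Phi$ by at most one. By (F2), no $\Carry_i$ raises it. By (F1), an alarm needs at least $\binom Nm$ passes.

\emph{Some run raises an alarm.} Fire $\Carry_i$ exactly when $x_i=0$ on entry. We claim that every pass increases $(s_m,\dots,s_1)$ lexicographically. If no block fires, then $x_2>0$ after $\Tick$, so $\Tick$ has raised $s_1$. Otherwise let $\Carry_i$ be the last block that fires. If $i<m$, then $x_{i+1}>0$ on entry, or else $\Carry_{i+1}$ would fire too. So $s_i$ increases during the pass, and the higher sums do not change. There are finitely many states, so an alarm occurs.

This run is the unique run of the test program obtained by replacing step~1 with $\add(-e_i)$; $\test(i,i-1,3N)$; $\add(e_i)$. That program is also $4N$-bounded.

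\emph{Repeated choices are safe.} If $\Carry_m$ never fires, then $s_m$ stays zero. If it fires in every pass, each pass begins with $x=(0,\dots,0,s_m)$, and $x_m$ loses at most one unit before $\Carry_m$. So $s_m$ cannot increase once it equals $2$, and $2<N$.
\end{proof}

\begin{lemma}[An alarm that can only be postponed]\label{lem:doom}
There is a $2mN$-bounded choice program with $O(m^2)$ instructions such that every run raises an alarm, but some run does not do so before pass $\binom Nm$.
\end{lemma}

\begin{proof}
Let $\Push$ consist of $\lift(j,j+1)$ for $j=2,\dots,m-1$, followed by $\lift(m)$. It performs $s_j\gets\max(s_{j-1},s_j)$ for $j=2,\dots,m$ in turn. The program is $\Tick';\Carry'_2;\dots;\Carry'_m$. The block $\Tick'$ is $\add(e_1-e_2);\Push$, and $\Carry'_i$ is:
\begin{enumerate}
\item $\pick(i-1,i,mN)$;
\item $\lift(j,j-1)$ for $j=i-1$ down to $2$, and then $\lift(1,i)$ at level $-1$;
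\item $\lift(1,i+1)$, or $\lift(1)$ if $i=m$;
\item $\Push$.
\end{enumerate}
Suppose that $x\ge0$ and $s_m<mN$ on entry. If step~1 does not fire, the block changes nothing. If it fires, step~2 leaves $x_1=-1$ and $x_2=\dots=x_{i-1}=0$, and does not change $s_i$. After step~3, the sums $s_1,\dots,s_{i-1}$ are zero, $s_i$ has grown by one, and the other sums are unchanged.

Thus every block ends with $x\ge0$ and raises $s_m$ by at most one. A pass begins with $s_m\le m(N-1)$, so the entry condition holds for all its $m$ blocks. All intermediate values lie in $[-2mN,2mN]$.

Each $\Tick'$ and each fired $\Carry'_i$ increases $(s_m,\dots,s_1)$ lexicographically. Hence every run raises an alarm.

Now consider the following run. After $\Tick'$, let $i$ be the largest index with $s_1=\dots=s_i$. If $i\ge2$, fire $\Carry'_i$ and no other block. If $i=1$, fire nothing. By the choice of $i$, the $\Push$ of the fired block does nothing, so by (F2) that block does not raise $\Phi$. Every pass of this run begins with $s_1<s_2$ or with $s_1=0$. So the $\Push$ of $\Tick'$ can only raise sums $s_j$, $j\ge2$, from $0$ to $1$, which does not change $\Phi$. Thus $\Phi$ grows by at most one per pass, and (F1) applies.
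\end{proof}

\begin{lemma}[A long cycle]\label{lem:cycle}
There is a $2N$-bounded test program with $O(m)$ instructions that raises no alarm and whose register contents at the ends of the passes have least period $N^m$.
\end{lemma}

\begin{proof}
The program is $\add(-e_1);\Borrow_1;\dots;\Borrow_m$. Put $(j,K)=(i+1,N-1)$ for $i<m$, and $(j,K)=(1,N)$ for $i=m$. The block $\Borrow_i$ is
\[
\test(i,j,K);\quad \lift(i)\text{ at level }-1;\quad \test(i,j,-N).
\]
It does nothing if $x_i\ge0$. If $x_i=-1$, both tests fire. Then $x_i$ becomes $N-1$, and $x_j$ changes by $K-N$, which is $-1$ for $i<m$ and $0$ for $i=m$. So a pass subtracts one, modulo $N^m$, from the number whose base-$N$ digits are $x_1,\dots,x_m$. All values lie in $[-2N,2N]$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $N\ge\max(m,3)$. For each property below there is a constrained-deadline system on $m$ CPUs that has it. Each system has $O(m^3)$ tasks, a common period $P=O(m^4N)$, offsets below $P$ and utilization at most $m$.
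\begin{enumerate}
\item[(a)] Every request-dependent EDF order is valid and every EDF order is valid up to $\binom NmP$, but some EDF order is invalid.
\item[(b)] Some EDF order is valid up to $\binom NmP$, but no EDF order is valid.
\item[(c)] The lazy schedule is valid up to $\binom NmP$, but is not valid.
\item[(d)] The lazy schedule is valid, and its least eventual period is $N^mP$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:compile} to the programs of Lemma~\ref{lem:slow} for (a) and (c), of Lemma~\ref{lem:doom} for (b), and of Lemma~\ref{lem:cycle} for (d). The entries of the $\add$ instructions sum to $0$ in (a), (b) and (c), and to $-1$ in (d). Hence $C_\tau\le mP$.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $m\ge2$, and consider the constrained-deadline systems with $C_\tau\le\Delta$ and $D_{\max}\le\Delta$. For each of \All{}, \Some{} and \Lazy{}, the least $k$ such that $[0,O_{\max}+kP]$ is a feasibility interval for all these systems is $\Theta(\Delta^m)$. The least eventual period of a valid lazy schedule is also $\Theta(\Delta^m)$ hyperperiods in the worst case. The implied constants depend only on $m$.
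\end{corollary}

\begin{proof}
Theorem~\ref{thm:test} gives the upper bounds. In Theorem~\ref{thm:lower} we have $\max(C_\tau,D_{\max})\le mP=O(m^5N)$ and $O_{\max}<P$. Taking $N$ proportional to $\Delta$ gives the lower bounds.
\end{proof}

\section{Complexity of exact tests}\label{sec:pspace}

Suppose that all tasks have the same period and that all numbers are written in unary. For fixed $m$, the interval of Theorem~\ref{thm:test} then contains polynomially many jobs. So \All{} is in coNP, \Some{} is in NP, and \Lazy{} is decidable in polynomial time. We now let $m$ be part of the input.

A \emph{formula} is built from literals with $\wedge$ and $\vee$, without constants. We reduce from the following standard form of polynomial-space computation. The restarting clock in its proof is familiar from periodic satisfiability~\cite{Orl}.

\begin{lemma}\label{lem:iter}
Let formulas $F_1,\dots,F_\ell$ define a map $F\colon\{0,1\}^\ell\to\{0,1\}^\ell$ such that every forward orbit contains the zero vector. It is PSPACE-hard to decide whether the orbit of zero contains a vector $v$ with $v_1=1$.
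\end{lemma}

\begin{proof}
Take a deterministic polynomial-space machine that always halts, and an input. Let $v$ encode a configuration, a flag $v_1$, and a binary clock with polynomially many bits that is long enough to outlast the computation. The map $F$ performs one step, sets the flag if the configuration is accepting, and increments the clock. If the clock is at its maximum, $F$ instead returns the initial configuration, with flag and clock zero. After complementing some coordinates, this is the zero vector. The clock advances whatever the other bits are, so every orbit reaches zero. Machine steps are local, so each output bit has a formula of polynomial size.
\end{proof}

\begin{theorem}\label{thm:pspace}
For periodic constrained-deadline systems, with $m$ part of the input, \All{}, \Some{} and \Lazy{} are PSPACE-complete. Hardness holds even if all tasks have the same period and all numbers are written in unary. For \All{} and \Some{} it holds even if, in addition, deadlines are implicit.
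\end{theorem}

\begin{proof}
\emph{Membership.} The time $H$ of Theorem~\ref{thm:test} has polynomially many bits, also for binary input. Simulate until $H$ or until the first miss, storing the time and the at most $n$ active jobs with their remaining work. For \Lazy{}, also store which jobs have just run. For the other two questions, store the order of the active jobs, and insert each new job nondeterministically at a position consistent with the deadlines. Any sequence of such insertions extends to an EDF order. Savitch's theorem and closure under complement give membership in PSPACE.

\emph{Building blocks.} Given $F$ as in Lemma~\ref{lem:iter}, we write three programs of polynomial size that do not use $\lift(i,j)$. Between the blocks below, all registers lie in $[0,K+1]$, for an integer $K$ fixed later.
\begin{itemize}
\item To \emph{set} $x_h$ to a constant $c$, use $\add(-(K+1)e_h);\lift(h);\add(ce_h)$. To \emph{move} $x_h$ to register $h'$, set $x_{h'}$ to $0$ and use $\sort(h,h')$.
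\item On two bits, $\sort$ computes their conjunction and their disjunction, as in a comparator circuit~\cite{MS}. It does not copy its inputs, so we keep supplies of copies.
\item A \emph{stock} of a bit $b$ is a register that is zero if $b=0$ and positive if $b=1$. To \emph{draw} from stock $h$ into register $h'$, set $x_{h'}$ to $1$ and use $\sort(h',h);\add(-e_h)$. This puts $b$ in $x_{h'}$. It lowers a positive stock by one and leaves a zero stock at zero.
\item To \emph{guess} a bit, set $(x_i,x_j)$ to $(K,0)$ and use $\pick(i,j,K)$. This creates stocks of an arbitrary bit and of its negation.
\item To \emph{amplify} a bit $b$ held in $x_i$, set $x_j$ to $0$ and use $\add(-e_i);\test(i,j,K);\add((K+1)e_i)$. The result is $(K+1,0)$ if $b=1$ and $(0,K)$ if $b=0$. These are stocks of $b$ and of $\neg b$.
\end{itemize}
Given stocks of its literals, a formula is evaluated by drawing each leaf into a register of its own and applying one $\sort$ per gate.

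Each program has $2\ell$ \emph{old} stocks for the literals of a vector $u$ and $2\ell$ \emph{new} stocks for those of a vector $v$. It creates the new stocks in each pass and moves them to the old ones at the end. A stock meets each draw of the program at most once during its life. So if $K$ exceeds the number of draws in the program, no positive stock runs out. In the first pass all old stocks are zero, and every formula in the literals of $u$ then evaluates to $0$.

Let $m$ be the number of registers, the last of which is reserved for the alarm. Put $B=\max(m,K+1)$, $\theta_m=0$, and $\theta_h=B$ for $h<m$. The programs below are $B$-bounded, and $B$ is polynomial in the size of $F$.

\emph{Hardness of} \All{}. The program keeps a bit $g$, initially $0$. In each pass it guesses $v$ and computes
\[
g\gets\bigl(g\wedge[v=F(u)]\bigr)\vee[v=0].
\]
The bracketed conditions have formulas of polynomial size, and $g$ is used only once. The program then sorts $g$ with a copy of $v_1$ and moves the conjunction $g\wedge v_1$ to $x_m$. It stores $(g\vee v_1)\wedge\neg v_1$ as the new $g$, which equals the old $g$ unless there is an alarm.

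By induction, $g=1$ only if $v$ lies in the orbit of zero. Conversely, guessing $0,F(0),F(F(0)),\dots$ keeps $g=1$ until $v_1=1$. So some run raises an alarm if and only if the orbit of zero contains a vector with $v_1=1$.

\emph{Hardness of} \Some{}. In each pass the program guesses $v$ and puts in $x_m$ the value of
\[
v_1\ \vee\ \bigvee_{k=1}^{\ell}\Bigl(\bigl(v_k\wedge\overline F_k(u)\bigr)\vee\bigl(\neg v_k\wedge F_k(u)\bigr)\Bigr),
\]
where $\overline F_k$ is the negation of $F_k$ obtained by De Morgan's laws. This value is $v_1$ in the first pass and $v_1\vee[v\ne F(u)]$ afterwards. The runs without an alarm are therefore the forward orbits on which $v_1$ is always $0$. Every orbit contains zero, so such a run exists if and only if the orbit of zero avoids $v_1=1$.

\emph{Hardness of} \Lazy{}. In each pass the program evaluates each $F_k(u)$, amplifies it into stocks of $v_k$ and $\neg v_k$, and draws $v_1$ into $x_m$. The first pass produces $v=0$, and the later passes follow its orbit. An alarm occurs if and only if that orbit reaches $v_1=1$.

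Finally, apply Lemma~\ref{lem:implicit} to the first two programs and Lemma~\ref{lem:compile} to the third. All task parameters are polynomially bounded, so they can be written in unary. Since PSPACE is closed under complement, all three questions are PSPACE-hard.
\end{proof}

With implicit deadlines and a common period, global-EDF serves jobs in order of arrival. So Theorem~\ref{thm:pspace} also applies to a first-come-first-served multi-server queue with deterministic periodic input, in which the only unknown is the order of simultaneous arrivals.

\section{Conclusion}\label{sec:concl}

Request-dependence is what keeps the feasibility interval of global-EDF linear in the task parameters. Without it, the worst-case number of hyperperiods is $\Theta(\Delta^m)$ for every fixed $m\ge2$, whether ties are ordered by an adversary, by the designer or by the lazy rule. For an unbounded number of CPUs, exact analysis becomes PSPACE-complete on inputs where a given request-dependent tie-breaker can be checked in polynomial time. A validation by simulation should therefore name its tie-breaker, and the kernel should implement that same one.

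Two questions remain open. Our lower bounds of degree $m$ use constrained deadlines, and we do not know the optimal degree for implicit deadlines. For fixed $m$, a common period and unary parameters, we also do not know whether \All{} and \Some{} can be decided in polynomial time.

\end{document}
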